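# A Speed Limit for Matrix-valued Random Projections with Incoherent Directions

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract**

We ask how much faster the Hessian approximation scheme of Leventhal and Lewis can be if its independent directions follow a fixed distribution other than the uniform one. We treat incoherent distributions in dimension $n\to\infty$. These include all distributions with $\mathbb E(\mathbf u^T\mathbf v)^4=o(1/n)$, and all that asymptotically match the uniform one in mean square. For every fixed $0<p\le1$ we show that the worst-case $p$-th moment of the error decays at most $2+o(1)$ times as fast as for uniform directions. Along powers of four the factor two is attained, by a distribution with exactly the same mean squared error as the uniform one. For vector-valued projections the corresponding gain can be $2/p$.

## 1 Introduction

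Let $\mu$ be a probability distribution on the matrices $U=\mathbf u\mathbf u^T$, where $\mathbf u\in\mathbb R^n$ is a unit vector and $n\ge2$. Start at a symmetric matrix $X_0$, draw $U_0,U_1,\dots$ independently from $\mu$, and set

$$X_{k+1}=X_k-(X_k\bullet U_k)U_k. \tag{1}$$

Here $A\bullet B=\mathrm{Tr}[A^TB]$. We write $\|\cdot\|$ for the Frobenius norm and $d=n(n+1)/2$ for the dimension of the state space. Following Stich, Müller and Gärtner [10], we call (1) the *Matrix Random Projection scheme (MRP)*.

For uniform directions, Leventhal and Lewis [9] proved $\mathbb E\|X_k\|^2\le(1-\frac{2}{n(n+2)})^k\|X_0\|^2$. Stich, Müller and Gärtner [10, 11] computed this expectation exactly and found the bound essentially tight. They also computed $\mathbb E[X_k]$, which decays about twice as fast as $(\mathbb E\|X_k\|^2)^{1/2}$. Their high-probability bounds rest on the second moment, and they left the study of single trajectories open.

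The MRP is a randomized Kaczmarz method. For such methods, Strohmer and Vershynin [12] gave upper and lower bounds in mean square. Agaskar, Wang and Lu [1] found the exact mean squared error and pointed out that typical runs can be much faster. Anderson et al. [2] bound even moments and the variance. The advantage of typical runs shows in moments of small order, whose dependence on the distribution was studied by Chen and Powell [5].

In this report we show that the rank-one structure of (1) limits this advantage. For incoherent $\mu$, moments of any fixed positive order decay asymptotically no faster than the *mean* $\mathbb E[X_k]$ in [10], and this rate can be reached. We know of no earlier bound of this kind. What follows from mean square bounds is weaker by a factor $1/p$.

Section 2 contains the results and Section 3 their meaning for Hessian estimation. Appendix A proves the two remarks below. Appendices B and C prove the two lemmas behind the main theorem.

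### 1.1 First observations

For $p>0$ define

$$m_k(p)=\max_{\|X_0\|=1}\mathbb E\|X_k\|^p,\qquad r_p(\mu)=-\lim_{k\to\infty}\frac{d}{pk}\ln m_k(p).$$

Thus $(\mathbb E\|X_k\|^p)^{1/p}$ decays like $e^{-r_pk/d}$ in the worst case.

**Remark 1.1.** *Let $0<p\le2$. Then*

*(i) the limit exists, it is nonincreasing in $p$, and $m_k(p)\ge e^{-pr_pk/d}$ for all $k$,*

*(ii) $r_p(\mu)\le\frac1p\cdot\frac d{d-1}$ for every $\mu$,*

*(iii) for uniform directions, $r_p\to\frac12$ as $n\to\infty$.*

So asymptotically nothing can be gained in mean square. For smaller $p$ the remark leaves room for a factor $2/p$.

### 1.2 Coherence

Draw $X_0$ itself from $\mu$, independently of the steps, and define the *coherence*

$$\chi(\mu)=1-\mathbb E\|X_n\|^2 .$$

This is the fraction of one sample that $n$ further samples remove. We call a sequence of distributions *incoherent* if $\chi\to0$.

**Remark 1.2.** *Let $\mathbf u\mathbf u^T$ and $\mathbf v\mathbf v^T$ be independent samples from $\mu$. Then*

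$$\text{(i)}\quad\chi(\mu)\le n\,\mathbb E(\mathbf u^T\mathbf v)^4,\qquad\qquad\text{(ii)}\quad\chi(\mu)\le1-2r_2(\mu)+\frac3n .$$

By (i), uniform directions have $\chi\le3/n$. Normalized random sign vectors on a random support of size $s$ have $\chi\le s^{-2}+3/n$. By (ii), *every* sequence with the optimal mean square rate $r_2\to\frac12$ is incoherent.

### 1.3 Motivation

Suppose that $U_k$ could be drawn uniformly from an orthonormal basis of the symmetric matrices. Matrices of rank at most two suffice for this, and the coherence would be at most $n/d$. Each step would erase one coordinate for good, as in a vector-valued coordinate method. We would have $r_p\sim1/p$, and the error would typically vanish after about $d\ln d$ steps.

A heuristic suggests why rank one is different. Since $\mathrm{Tr}[U_k]=1$, a step that removes an error of size one also shifts the trace by one. Each of the next $n$ or so steps reacts to this shift and writes a new error of size about $1/n$ in a fresh direction. Collecting these $n$ pieces takes about $d\ln n$ steps. The error thus shrinks by a factor $n$ in $d\ln n$ steps, which corresponds to the rate $1$.

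## 2 Convergence Rates of MRP

### 2.1 The main theorem

**Theorem 2.1.** *For all $p,\eta\in(0,1]$ there is $\theta>0$, depending only on $p$ and $\eta$, such that the following holds in every dimension. If $\chi(\mu)<\theta$, then for every $k\ge0$ there is a symmetric $X_0$ with $\|X_0\|=1$ and*

$$\mathbb E\|X_k\|^p\ge\Big(1-\frac{(1+\eta)p}{d}\Big)^k .$$

No symmetry or isotropy of $\mu$ is assumed.

For the matching example, let $n\ge4$ be a power of four. Then $\mathbb R^n$ contains $n/2+1$ orthonormal bases such that $(\mathbf u^T\mathbf v)^2=1/n$ for vectors from different bases [4]. These *mutually unbiased bases* come from Kerdock codes. Let $\mu_n^*$ be uniform on the resulting $N=n(n+2)/2$ matrices $\mathbf u\mathbf u^T$.

**Theorem 2.2.** *Let $n\ge4$ be a power of four, $\mu=\mu_n^*$, and $X_0$ symmetric.*

*(i) The expectations of $X_k$, $\|X_k\|^2$ and $\mathrm{Tr}[X_k]^2$ are the same as for uniform directions, and $\chi(\mu_n^*)\le3/n$.*

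*(ii) For $1<p\le2$ and $\epsilon=n^{(1-p)/2}$,*

$$\mathbb E\|X_k\|^p\le15n\Big(1-\frac{1-33\epsilon}{N}\Big)^k\|X_0\|^p .$$

### 2.2 The optimal rate

**Corollary 2.3.** *Fix $0<p\le2$ and let $n\to\infty$. Every incoherent sequence satisfies*

$$\limsup r_p(\mu_n)\le\min\{1,1/p\},$$

*and $r_p(\mu_n^*)\to\min\{1,1/p\}$ along powers of four.*

*Proof.* The upper bound follows from Theorem 2.1 for $p\le1$ and from Remark 1.1 (ii) for $p>1$. Theorem 2.2 shows that $\mu_n^*$ attains it for $p>1$. For $p\le1$, use monotonicity and let the exponent in Theorem 2.2 decrease to $1$. □

### 2.3 Proof of the main theorem

Let $M$ be the operator $MX=\mathbb E[(X\bullet U)U]$, where $U\sim\mu$. It is convenient to perform the steps at the arrival times of a Poisson process of rate one. We write $X(s)$ for the state at time $s$. A step at time $s$ with matrix $U$ has *size* $\xi_s=X(s-)\bullet U$, and it lowers $\|X\|^2$ by $\xi_s^2$. For a set $G$, the symbol $\sum^G$ denotes a sum over the steps whose matrix lies in $G$.

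The first lemma selects matrices that react to each other through the trace and are removed slowly.

**Lemma 2.4.** *For $p\in(0,1]$ and $\alpha\in(1,2)$ there is $c\in(0,1)$ with the following property. Let $\mu$ have finite support, $M\succeq\frac pd\mathrm{Id}$ and $\chi(\mu)\le c^2$. Then the support has a nonempty subset $G$ such that, whenever $X(0)\in G$,*

$$\begin{aligned}
&\text{(a)}\quad\mathbb E\sum\nolimits_{s\le n}\xi_s^2\le\sqrt{\chi(\mu)},\\
&\text{(b)}\quad\mathbb E\min\Big\{1,\sum\nolimits^G_{s\le n}|\xi_s|\Big\}\ge c,\\
&\text{(c)}\quad\mathbb E\sum\nolimits^G_{td<s\le2td}\xi_s^2\ge ct^{-2}e^{-\alpha t}\quad\text{for all integers }t\ge1.
\end{aligned}$$

The second lemma says that about $e^{\alpha t}$ steps of size $b$ in $G$ are still felt at time $td$. The rest of the error may be arbitrarily large.

**Lemma 2.5.** *In the setting of Lemma 2.4 there is $C$, depending only on $c$, such that for every $X(0)$, every $b>0$ and every integer $t\ge1$,*

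$$\mathbb E\min\Big\{1,\frac{e^{-\alpha t}}{b^2}\sum\nolimits^G_{|\xi_s|\le b}\xi_s^2\Big\}\le Ct^4\,\mathbb E\min\Big\{1,\frac1{b^2}\sum\nolimits^G_{s>td}\xi_s^2\Big\}.$$

*Proof of Theorem 2.1.* By compactness, $m_k(p)$ and $\chi$ are continuous under weak convergence of $\mu$. We may therefore assume that the support is finite. If $M$ has an eigenvalue below $p/d$, let $X_0$ be a corresponding unit eigenvector. Then

$$\mathbb E\|X_k\|^p\ge\mathbb E\|X_k\|\ge\|\mathbb EX_k\|\ge(1-p/d)^k.$$

So we may also assume $M\succeq\frac pd\mathrm{Id}$. Put $\alpha=1+\eta/2$ and $\rho=(1+\eta)p/d$. We will choose $\theta\le c^2$, so that Lemma 2.4 provides a set $G$.

Suppose that $m_k(p)<(1-\rho)^k$ for some $k$. The Markov property gives $m_{j+l}\le m_jm_l$. Hence $m_j(p)=O((1-\rho')^j)$ for some $\rho'>\rho$, and $\mathbb E\|X(s)\|^p=O(e^{-\rho's})$. For the process started at $X$, define

$$\pi(X)=\mathbb E\min\Big\{1,\sum\nolimits^G\xi_s^2\Big\},\qquad\phi(X)=\kappa\int_0^\infty e^{\rho s}\,\mathbb E\|X(s)\|^p\,ds .$$

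The integral lies between two positive multiples of $\|X\|^p$. Also $\pi(X)\le\min\{1,\|X\|^2\}\le\|X\|^p$, and $\pi$ is not identically zero. We can thus take $\kappa>0$ to be the *smallest* constant for which $\pi\le\phi$ everywhere. We will show that $\pi\le\phi/2$, a contradiction.

The process is linear in its starting point and $p\le1$. Hence $\phi$ is subadditive and $\phi(\lambda X)=|\lambda|^p\phi(X)$. By the Markov property, $e^{\rho s}\phi(X(s))$ is a supermartingale.

*Small steps.* Apply Lemma 2.5 with $b=b_t:=e^{-\alpha t}$. The expectation on its right-hand side is

$$\mathbb E\,\pi(X(td)/b_t)\le b_t^{-p}e^{-\rho td}\phi(X)=e^{-\eta pt/2}\phi(X).$$

If $b_{t+1}<|\xi|\le b_t$, then $|\xi|\le e^2\xi^2/b_t$. Since $\min\{1,\cdot\}$ is subadditive, summation over $t\ge t_0$ gives

$$\mathbb E\min\Big\{1,\sum\nolimits^G_{|\xi_s|\le b_{t_0}}|\xi_s|\Big\}\le\delta(t_0)\phi(X),\qquad\delta(t_0)=e^2C\sum_{t\ge t_0}t^4e^{-\eta pt/2}. \tag{2}$$

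Choose $t_1$ with $\delta(t_1)\le1/4$ and put $\Gamma=8b_{t_1}^{-p}$. Then choose $t_2$ with $\delta(t_2)\le c/(2\Gamma)$ and put $\theta=(cb_{t_2}^2/2)^2$. These numbers depend only on $p$ and $\eta$.

*The function $\phi$ is large on $G$.* Start at $U\in G$. By (a), a step with $|\xi_s|>b_{t_2}$ occurs up to time $n$ with probability at most $\sqrt\theta/b_{t_2}^2=c/2$. Thus (b) and (2) give $c\le\frac c{2\Gamma}\phi(U)+\frac c2$, that is, $\phi(U)\ge\Gamma$.

*Large steps.* Now start at any $X$. If a step with matrix $U\in G$ has $|\xi_s|>b_{t_1}$, then

$$8\le\phi(\xi_sU)\le\phi(X(s-))+\phi(X(s)).$$

So the nonnegative supermartingale $\phi(X(s))$ reaches the level $4$. This has probability at most $\phi(X)/4$. By (2), the steps with $|\xi_s|\le b_{t_1}\le1$ contribute at most $\phi(X)/4$ to $\pi(X)$. Hence $\pi(X)\le\phi(X)/2$. □

### 2.4 Proof for the example

*Proof of Theorem 2.2.* Number the matrices in the support $V_1,\dots,V_N$. For symmetric $X$ put $\tau=\mathrm{Tr}[X]$ and $z_i=X\bullet V_i-\tau/n$. The $z_i$ sum to zero over each basis.

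For each basis, consider the traceless matrices that are diagonal in it. By unbiasedness these spaces are mutually orthogonal. Their dimensions add up to $(n/2+1)(n-1)=d-1$. Hence $\|X\|^2=\sum z_i^2+\tau^2/n$, and

$$\mathbb E(X\bullet U)^2=\frac1N\sum z_i^2+\frac{\tau^2}{n^2}=\frac{2\|X\|^2+\tau^2}{n(n+2)} .$$

So $M$ is the same as for uniform directions [10, Lemma B.1]. The closed recurrences for the three expectations depend only on $M$. Also $\mathbb E(\mathbf u^T\mathbf v)^4=\frac3{n(n+2)}$, and (i) follows with Remark 1.2.

For (ii), a step with $V_i$ has size $\xi=z_i+\tau/n$ and produces

$$\tau'=(1-\tfrac1n)\tau-z_i,\qquad z_i'=\frac{\xi-\tau}n,\qquad z_l'=z_l+\frac\xi n\quad(l\ne i\text{ in the same basis}).$$

The other coordinates are unchanged. Put $S=\sum|z_i|^p$ and $y=|\tau/n|^p=\epsilon^2|\tau|^p/n$, so that $\mathbb E|\xi|^p\le2(S/N+y)$. We use the standard inequality

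$$|a+b|^p\le|a|^p+p\,\mathrm{sgn}(a)|a|^{p-1}b+2|b|^p\qquad(1<p\le2). \tag{3}$$

Since $z_i$ has mean zero, it gives $\mathbb E|\tau'|^p\le(1-\frac1n)|\tau|^p+2S/N$.

Next apply (3) to the $z_l'$. For fixed $l$, the sizes $\xi$ of the other members of its basis add up to $(1-\frac1n)\tau-z_l$. By Young's inequality, the linear terms therefore have total expectation at most

$$\frac pN\sum_l|z_l|^{p-1}|\tau/n|\le\epsilon S/N+y/\epsilon .$$

Together with $|z_i'|^p\le2y+2|\xi/n|^p$, this yields

$$\mathbb ES'\le S-\frac{(1-\epsilon)S}N+\frac y\epsilon+2y+2\epsilon^2\,\mathbb E|\xi|^p\le S-\frac{(1-5\epsilon)S}N+\frac{7\epsilon|\tau|^p}n .$$

Consequently $F=S+14\epsilon|\tau|^p$ satisfies

$$\mathbb EF'\le\Big(1-\frac{1-33\epsilon}N\Big)S+\Big(1-\frac1{2n}\Big)14\epsilon|\tau|^p\le\Big(1-\frac{1-33\epsilon}N\Big)F .$$

Finally, the formula for $\|X\|^2$ and Hölder's inequality give $\|X\|^p\le F\le15n\|X\|^p$. □

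### 2.5 Concentration bounds

Let $K_a(\mu)$ be the least $k$ such that $\Pr[\|X_k\|>n^{-a}\|X_0\|]\le1/n$ for every $X_0$.

**Corollary 2.6.** *Fix $a\ge1$ and let $n\to\infty$. Then*

*(i) $K_a\ge(a-o(1))\,d\ln n$ for every incoherent sequence,*

*(ii) $K_a\ge(2a-o(1))\,d\ln n$ for uniform directions,*

*(iii) $K_a(\mu_n^*)\le(a+2+o(1))\,d\ln n$ along powers of four.*

*Proof.* For $k=K_a$ and $p=1/a$ we have $m_k(p)\le2/n$. Now (i) follows from Theorem 2.1 and (ii) from Remark 1.1. For (iii), Theorem 2.2 and Markov's inequality bound the failure probability by $15n^{1+ap}e^{-(1-o(1))k/d}$ for each fixed $p\in(1,2]$. Let $p$ decrease to $1$. □

## 3 An Application

The scheme of [9] estimates an unknown Hessian $H$ from the curvatures $H\bullet U_k$ by

$$Y_{k+1}=Y_k-((Y_k-H)\bullet U_k)U_k .$$

Its errors $Y_k-H$ follow (1). So $K_a$ is the number of measurements after which the error has shrunk by a factor $n^a$ with probability at least $1-1/n$, for all $H$ and $Y_0$.

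For uniform directions, the Markov argument of [10, Section 2.4] gives $K_a\le(2a+1+o(1))d\ln n$. By Corollary 2.6, no finer concentration inequality can lower the coefficient of $a$. Sampling from $\mu_n^*$ halves it, although the mean squared error is unchanged. No incoherent sequence lowers it further. With the rank-two measurements of Section 1.3, the dependence on $a$ would disappear altogether.

## 4 Discussion and Conclusions

For independent, identically distributed, incoherent directions, the moment rates of the MRP can be improved by a factor of two asymptotically, and by no more. The lower bound uses rank one only through $\|U\|=\mathrm{Tr}[U]=1$.

The restriction to $p>0$ is necessary. One pass through the unbiased bases, one basis after the other, annihilates every matrix, a fact known from quantum state estimation [13]. Under $\mu_n^*$ such a pass eventually occurs, so the almost sure asymptotic rate is infinite.

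Theorem 2.1 does not cover distributions whose coherence stays bounded away from zero. By Remark 1.2 these lose a constant factor in mean square. We expect the bound to hold for them too, but have not proved it. We have also not optimized $\theta$, and our example requires $n$ to be a power of four.

## References

[1] A. Agaskar, C. Wang, and Y. M. Lu. Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities. In *IEEE GlobalSIP*, 2014.

[2] T. Anderson, M. Collins, J. Haddock, J. Lok, and E. Rebrova. Beyond expectation: Concentration inequalities for randomized iterative methods. arXiv:2511.20877, 2025.

[3] P. Brémaud. *Point Processes and Queues*. Springer, 1981.

[4] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 75:436–480, 1997.

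[5] X. Chen and A. M. Powell. Randomized subspace actions and fusion frames. *Constr. Approx.*, 43:103–134, 2016.

[6] R. Haller and R. Szwarc. Kaczmarz algorithm in Hilbert space. *Studia Math.*, 169:123–132, 2005.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[8] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[9] D. Leventhal and A. S. Lewis. Randomized Hessian estimation and directional search. *Optimization*, 60(3):329–345, 2011.

[10] S. U. Stich, C. L. Müller, and B. Gärtner. Matrix-valued Iterative Random Projections. Technical report, CG Learning project, 2013.

[11] S. U. Stich, C. L. Müller, and B. Gärtner. Variable Metric Random Pursuit. arXiv:1210.5114.

[12] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15:262–278, 2009.

[13] D. Uzcátegui Contreras, G. Senno, and D. Goyeneche. Fast and simple quantum state estimation. *J. Phys. A*, 54:085302, 2021.

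## A Second Moments

As in [1], we lift the process to quadratic forms. For self-adjoint operators $\Psi,\Theta$ on the symmetric matrices, write $\Psi[X]=X\bullet\Psi X$ and $\langle\Psi,\Theta\rangle=\mathrm{Tr}[\Psi\Theta]$. Let $U\otimes U$ be the operator $X\mapsto(X\bullet U)U$, let $P_U=\mathrm{Id}-U\otimes U$, and let $\mathbb E_U$ denote the average over $U\sim\mu$. Put

$$\mathcal K\Psi=\mathbb E_U\,\Psi[U]\,U\otimes U,\qquad\mathcal L\Psi=\mathbb E_UP_U\Psi P_U-\Psi=\mathcal K\Psi-M\Psi-\Psi M .$$

Then $\mathbb E\Psi[X_k]=((1+\mathcal L)^k\Psi)[X_0]$ and $\mathbb E\Psi[X(s)]=(e^{s\mathcal L}\Psi)[X(0)]$. For a set $H$, put $M_H=\mathbb E_U1_H(U)\,U\otimes U$.

The map $1+\mathcal L$ is an average of orthogonal projections. So $-\mathcal L$ is self-adjoint with spectrum in $[0,1]$. Let $\nu$ be its spectral measure at $\mathrm{Id}$. It has mass $d$, and $\int x\,d\nu=1$ because $-\mathcal L\,\mathrm{Id}=M$. The smallest point $x_0$ of its support is thus at most $1/d$. The trace of $(1+\mathcal L)^k\mathrm{Id}$ equals $\int(1-x)^kd\nu$ and lies between $m_k(2)$ and $d\,m_k(2)$. We obtain

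$$2r_2=-d\ln(1-x_0)\le dx_0+\frac1{d-1},\qquad\chi=\int x\big(1-(1-x)^n\big)\,d\nu . \tag{4}$$

*Proof of Remark 1.1.* Part (i) follows from $m_{j+l}\le m_jm_l$, Fekete's lemma and Jensen's inequality. Part (ii) follows from $m_k(p)\ge m_k(2)$ and (4).

For (iii), the bound of [9] gives $r_p\ge r_2\ge\frac{n+1}{2(n+2)}$. For the converse we use the norm $\|X\|_*^2=M^{-1}[X]$. By rotation invariance, $\|U\|_*^2=d$. Every step along $U$ retains at least the fraction $1-y$ of $\|X\|_*^2$, where

$$y=\frac{(U\bullet M^{-1}X)^2}{d\,\|X\|_*^2}\in[0,1],\qquad\mathbb Ey=\frac1d .$$

Gaussian quadratic forms satisfy $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ [7, Chapter 5]. Factoring out the independent radius shows that the same holds on the sphere, so $\mathbb Ey^2\le81/d^2$. The binomial series gives $(1-y)^{p/2}\ge1-py/2-y^2$. Each step therefore multiplies $\mathbb E\|X_k\|_*^p$ by at least $1-\frac p{2d}-\frac{81}{d^2}$. □

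*Proof of Remark 1.2.* By (4), $\chi\le n\int x^2d\nu=n\langle M,M\rangle=n\,\mathbb E(\mathbf u^T\mathbf v)^4$. Also

$$\chi\le\int(x-x_0)\,d\nu+x_0\int nx\,d\nu\le1-dx_0+\frac nd .$$

Now use (4) and $\frac1{d-1}+\frac nd\le\frac3n$. □

## B Selecting the Directions

The proof adapts the familiar argument that a dense graph has a subgraph of large minimum degree.

*Proof of Lemma 2.4.* Let $\Phi$ be the projection of $\mathrm{Id}$ onto the eigenspaces of $-\mathcal L$ with eigenvalue at most $\alpha/d$. Markov's inequality for $\nu$ gives $(1-1/\alpha)d\le\langle\Phi,\Phi\rangle\le d$. Moreover,

$$q:=\mathbb E_U\Phi[U]=\langle\Phi,-\mathcal L\Phi\rangle=\mathbb E_U\big(2\|\Phi U\|^2-\Phi[U]^2\big)\ge\mathbb E_U\|\Phi U\|^2 .$$

Hence $q\ge p(1-1/\alpha)$ and $q\ge\mathbb E_U\Phi[U]^2$. By Cauchy–Schwarz, the set $G_0=\{U:\Phi[U]\ge q/2\}$ has measure at least $q/4$.

The left-hand side of (a), averaged over $X(0)\sim\mu$, equals $\int x(1-e^{-nx})d\nu\le\chi$. So the matrices that violate (a) have measure at most $\sqrt\chi\le c$. Delete them from $G_0$. Then, as long as possible, delete one matrix that violates (b) or (c) with respect to the current set. Let $G$ be what remains. We must show that it is nonempty.

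Record one reason for each deletion. Let $H_0$ be the set deleted because of (b), and $H_t$ the set deleted because of (c) at the value $t$. Let $G_U$ be the current set just before $U$ is deleted. Any two of these matrices, equal or not, satisfy

$$V\in G_U\quad\text{or}\quad U\in G_V. \tag{5}$$

*Deletions because of (c).* Let $H=H_t$. The kernel $k(U,V)=\int_{td}^{2td}\langle U\otimes U,e^{s\mathcal L}(V\otimes V)\rangle ds$ is symmetric and nonnegative. For $X(0)=U$, the left-hand side of (c) is $\sum_{V\in G}\mu(V)k(U,V)$. By (5),

$$\int_{td}^{2td}\langle M_H,e^{s\mathcal L}M_H\rangle\,ds\le2\mu(H)\,ct^{-2}e^{-\alpha t}.$$

The integrand is at least $e^{-\alpha s/d}\langle\Phi,M_H\rangle^2/d\ge e^{-\alpha s/d}q^2\mu(H)^2/(4d)$. Integration over $[td,(t+1)d]$ gives $\mu(H_t)\le8e^2c/(qt)^2$.

*Deletions because of (b).* Let $H=H_0$, and let $U_1,U_2,\dots$ be the matrices that arrive during $[0,n]$. Put $h_i=1_H(U_i)$ and define a strictly lower triangular matrix (compare [6]) by

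$$W_{ji}=U_j\bullet P_{U_{j-1}}\cdots P_{U_{i+1}}U_i\qquad(j>i).$$

It is a contraction. Indeed, for a vector $x$ put $Y_0=0$ and $Y_j=P_{U_j}Y_{j-1}+x_jU_j$. Then $\|Y_j\|^2=\|Y_{j-1}\|^2-(Wx)_j^2+x_j^2$, and we sum over $j$.

Let $A=\mathbb E_U1_H(U)U$. The product of the projections in a time interval of length $s$ has mean $e^{-sM}$. For $\lambda\ge0$ we have $\int_0^n(n-s)e^{-s\lambda}ds\ge n^2/(n\lambda+2)$, which amounts to $e^{-x}\ge\frac{2-x}{2+x}$ for $x\ge0$. Mecke's formula [8, Chapter 4] and Cauchy–Schwarz now give

$$\mathbb E\,h^TWh=\int_0^n(n-s)\,e^{-sM}[A]\,ds\ge\frac{n^2(A\bullet I_n)^2}{nM[I_n]+2\|I_n\|^2}=\frac{n\mu(H)^2}3 . \tag{6}$$

The last equality is where $\mathrm{Tr}[U]=1$ enters.

For $U_i\in H$, let $a_i$ be the sum of $|W_{ji}|+|W_{ij}|$ over all $j$ with $U_j\in G_{U_i}$. The entries $W_{ji}$ with $j>i$ are the step sizes of the process started at $U_i$ and driven by the later arrivals. The entries $W_{ij}$ with $j<i$ are those obtained from the earlier arrivals, read backwards. Both runs last at most time $n$, and $U_i$ violated (b). So Mecke's formula gives $\mathbb E\sum_{U_i\in H}\min\{1,a_i\}\le2cn$.

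Let $h'$ be the indicator of the indices with $U_i\in H$ and $a_i\le1$. Then $\mathbb E\|h-h'\|^2\le2cn$, and by (5) also $\mathbb E|h'^TWh'|\le2cn$. Since $W$ is a contraction and $\mathbb E\|h\|^2\le n$,

$$\mathbb E\,h^TWh\le2cn+2\,\mathbb E\big[\|h\|\,\|h-h'\|\big]\le(2c+2\sqrt{2c})\,n .$$

With (6) we get $\mu(H_0)^2\le6(c+\sqrt{2c})$.

For sufficiently small $c=c(p,\alpha)$, the total deleted measure is therefore less than $q/4$. □

## C Persistence of Small Steps

We couple two copies of the process so that they are driven apart only by small steps in $G$. We then bound their difference from below by the second moment method. At least one copy must be half as large as the difference.

*Proof of Lemma 2.5.* By scaling we may take $b=1$. Put $T=td$ and $\kappa_t=ct^{-2}e^{-\alpha t}$. Steps after time $T$ are counted directly on the right-hand side. So it suffices to prove

$$\mathbb E\min\Big\{1,\kappa_t\sum\nolimits^G_{s\le T,\,|\xi_s|\le1}\xi_s^2\Big\}\le Ct^2\,\mathbb E\min\Big\{1,\sum\nolimits^G_{s>T}\xi_s^2\Big\}. \tag{7}$$

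The constant $C$ depends only on $c$ and may change from line to line.

**Step 1: a quadratic form.** For $0\le s\le3T$ put

$$J_s=1_{s>T}M_G,\qquad\Psi_s=\int_s^{3T}e^{(r-s)\mathcal L}J_r\,dr .$$

Then $\dot\Psi+\mathcal L\Psi+J=0$. Since $\Psi_s[X]$ is an expected sum of squared step sizes, $0\preceq\Psi_s\preceq\mathrm{Id}$. By (c), $\Psi_s[U]\ge\kappa_t$ for $s\le T$ and $U\in G$. Define

$$\omega_s(U)=\Psi_s[U]+1_{s>T}1_G(U)\le2,\qquad B_s=\mathcal K\Psi_s+J_s=\mathbb E_U\,\omega_s(U)\,U\otimes U,$$

and $R_s=B_s+\Psi_sM\Psi_s$. We claim that

$$\int_s^{3T}(e^{(r-s)\mathcal L}R_r)[U]\,dr\le Ct\,\Psi_s[U]\qquad(s\le T,\ U\in G). \tag{8}$$

Let $f(z)$ be $\Psi_s[U]$ with $\mathcal L$ replaced by $\mathcal L+(z-1)\mathcal K$. Both $\mathcal K$ and $\Theta\mapsto e^{-rM}\Theta e^{-rM}$ preserve positive semidefiniteness. By the Duhamel expansion, $f$ is thus a power series with nonnegative coefficients. From $J_r\preceq M=-2(\mathcal L+\frac12\mathcal K)\mathrm{Id}$ we get $f(3/2)\le2$. Jensen's inequality gives

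$$(3/2)^{f'(1)/f(1)}\le f(3/2)/f(1)\le2/\kappa_t .$$

Hence $f'(1)\le Ctf(1)$. The contribution of $B$ to (8) is exactly $f'(1)+f(1)$.

For the other part, the product rule gives

$$(\partial_r+\mathcal L)(\Psi^2)=2\Psi M\Psi+\mathcal K(\Psi^2)-B\Psi-\Psi B\succeq\Psi M\Psi-2B .$$

Here we used $2\omega(U\bullet Y)(U\bullet\Psi Y)\le(U\bullet\Psi Y)^2+2\omega(U\bullet Y)^2$. Apply $e^{(r-s)\mathcal L}$ and integrate over $[s,3T]$. The left-hand side yields $-\Psi_s^2\preceq0$. So $\Psi M\Psi$ contributes at most twice as much as $B$, and (8) follows.

**Step 2: the coupling.** We construct a copy $\tilde X$ with the same starting point and put $D=\tilde X-X$. For a time $s$ and a matrix $U$, abbreviate $\xi=X(s-)\bullet U$ and $\zeta=D(s-)\bullet U$. Let

$$A(r)=\int_0^r\mathbb E_U\big[1_G(U)1_{|\xi|\le1}\,\xi^2\,\Psi_s[U]\big]ds,$$

and let $T_0$ be the first time at which $A=1$, or $T$ if that is earlier. The left-hand side of (7) is at most

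$$\mathbb EA(T_0)+\Pr[A(T_0)=1]\le2\,\mathbb EA(T_0). \tag{9}$$

Call $U$ *active* at time $s$ if $s\le T_0$, $U\in G$ and $2|\zeta|\le|\xi|\le1$. Give each $U$ two independent Poisson clocks of rate $\mu(U)$. The process $X$ always obeys the first clock. The copy $\tilde X$ obeys the second while $U$ is active, and the first otherwise. Its counting processes have constant intensities $\mu(U)$ and no common jumps. By Watanabe's theorem [3, Chapter II] they are independent Poisson processes. So $\tilde X$ has the same law as $X$.

An inactive step maps $D$ to $P_UD$. The two active steps map it to $D+\xi U$ and to $P_UD-\xi U$. The drift of a function $F(D)$ is thus the drift under the MRP plus

$$\mathbb E_U1_{\rm act}\big[F(D+\xi U)-F(D)+F(P_UD-\xi U)-F(P_UD)\big]. \tag{10}$$

For $F=\Theta[\cdot]$ the bracket equals $2\xi(\xi+\zeta)\Theta[U]$. For active $U$ we have $\xi^2\le2\xi(\xi+\zeta)\le3\xi^2$. Hence $\Sigma_s=\mathbb E\,D(s)\otimes D(s)$ satisfies $\Sigma_0=0$ and

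$$\dot\Sigma_s=\mathcal L\Sigma_s+\mathbb E_U\,\sigma_s(U)\,U\otimes U,\qquad\sigma_s(U)=\mathbb E\big[1_{\rm act}2\xi(\xi+\zeta)\big]\ge0 . \tag{11}$$

After time $T$ the copies take their steps together. Put $\mathcal E=\sum^G_{T<s\le3T}\zeta_s^2$, where $\zeta_s$ is the value of $\zeta$ at the step, and let $v=\mathbb E\mathcal E$. Solving (11) and using (8), we find

$$v=\int_0^T\mathbb E_U\,\sigma_s(U)\Psi_s[U]\,ds,\qquad\int_0^{3T}\langle R_s,\Sigma_s\rangle\,ds\le Ctv . \tag{12}$$

An inactive $U$ that contributes to $A(T_0)$ has $\xi^2<4\zeta^2$. Therefore

$$\mathbb EA(T_0)\le v+4\int_0^T\langle B_s,\Sigma_s\rangle\,ds\le Ctv . \tag{13}$$

**Step 3: fourth moments.** We show that for every fixed symmetric $V$ and every $r$,

$$\mathbb E(V\bullet D(r))^4\le C\|V\|^2\,\Sigma_r[V]. \tag{14}$$

Assume $\|V\|=1$, and let $g$ be an independent continuous-time MRP started at $V$. Transposing a product of projections only reverses their order. So

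$$F_s(Y):=\mathbb E(g(r-s)\bullet Y)^4=\mathbb E\big[(V\bullet X(r))^4\mid X(s)=Y\big]$$

has no drift under the MRP. By Dynkin's formula, the left-hand side of (14) is the expected integral of (10) with $F=F_s$.

Put $x=g(r-s)\bullet U$ and $y=g(r-s)\bullet P_UD$. Before averaging over $g$, the bracket in (10) is

$$(y+(\xi+\zeta)x)^4-(y+\zeta x)^4+(y-\xi x)^4-y^4\le C(\xi^2x^2+x^2y^2).$$

Indeed, the terms of degree zero and one in $x$ cancel, $|x|\le1$, and $2|\zeta|\le|\xi|\le1$. By (11), the expected integral of $1_{\rm act}\xi^2x^2$ is at most $\Sigma_r[V]$. For $x^2y^2$ we drop the indicator and obtain

$$\mathbb E\int_0^r\mathbb E_U\,(g(s)\bullet U)^2\,\Sigma_{r-s}[P_Ug(s)]\,ds=\mathbb E\sum_{s\le r}\big(\|g(s-)\|^2-\|g(s)\|^2\big)\Sigma_{r-s}[g(s)] .$$

By (11), $\Sigma_{r-s}[g(s)]$ is a nonnegative supermartingale. The last sum equals $\int_0^11_{s_w\le r}\,\Sigma_{r-s_w}[g(s_w)]\,dw$, where $s_w$ is the first time with $\|g\|^2<w$. By optional stopping its mean is at most $\Sigma_r[V]$. This proves (14).

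**Step 4: the second moment of $\mathcal E$.** The process

$$Z(r)=\Psi_r[D(r)]+\sum\nolimits^G_{T<s\le r}\zeta_s^2$$

runs from $Z(0)=0$ to $Z(3T)=\mathcal E$. Its drift consists only of (10). Its total compensator thus lies in $[0,3A(T_0)]\subseteq[0,3]$ and has mean $v$. The second moment of the compensator is therefore at most $3v$.

The second moment of the martingale part is the expected sum of the squared jumps. Put $\beta=D\bullet\Psi_sU$. A step $D\mapsto D+\lambda U$ changes $Z$ by $2\lambda\beta+\lambda^2\omega$.

For an active step, $|\lambda|\le\frac32|\xi|$ and $\omega=\Psi_s[U]$. The squared jump is then at most $C(\beta^2+\xi^2\Psi_s[U])$.

For an inactive step, $\lambda=-\zeta$. Since $\|\Psi_sU\|^2\le\omega$, the jump vanishes if $\omega=0$. Otherwise its square is at most $C(\omega\zeta^4+\beta^4/\omega)$. By (14), this has mean at most $C(\omega\Sigma_s[U]+\Sigma_s[\Psi_sU])$.

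We average over $U$, integrate over time and use (12). The result is

$$\mathbb E\mathcal E^2\le Cv+C\int_0^{3T}\langle R_s,\Sigma_s\rangle\,ds\le Ctv .$$

For $x\ge0$ and $0<\lambda\le1$ we have $\min\{1,x\}\ge\lambda x-\lambda^2x^2$. The choice $\lambda=1/(2Ct)$ gives $v\le4Ct\,\mathbb E\min\{1,\mathcal E\}$.

Finally, $\zeta_s^2\le2\xi_s^2+2\tilde\xi_s^2$, where $\tilde\xi_s$ is the step size of the copy. Both copies have the same law, so

$$\mathbb E\min\{1,\mathcal E\}\le4\,\mathbb E\min\Big\{1,\sum\nolimits^G_{s>T}\xi_s^2\Big\}.$$

Together with (9) and (13), this proves (7). □
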